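# On the First Split of Bayesian CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression trees are read from the top down, and the first split is commonly taken to be the most important one. The theory of Galton–Watson tree priors, however, has mostly concerned the function that a tree represents. Here we ask whether the posterior tree *itself* converges. With one predictor and a piecewise smooth regression function $f_0$, we show that it does. The limit is the $k$-$d$ tree of the density proportional to $|f_0'|^{2/3}$: the root splits at the median, its children at the quartiles, and so on. Jumps of $f_0$ have no effect on the limit, however large they are. This holds for the original prior of Chipman, George and McCulloch with any depth exponent $\gamma>0$, and for the modification of Ročková and Saha. It fails for $\gamma=0$. We also find the asymptotic number of leaves under both priors, including the constant.

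## 1 Reading a Bayesian Tree

A regression tree supplies both a prediction and a diagram. For greedy CART, the top of the diagram has a clear meaning, since the first split estimates the jump location of the best two-step approximation (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). Taddy et al. (2015) argue that the top of a greedy tree is also stable under the Bayesian bootstrap. Bayesian CART (Chipman et al., 1998), the building block of BART (Chipman et al., 2010), replaces greedy search with a branching process prior. What does its first split estimate?

Existing theory does not say. Ročková and van der Pas (2020) proved near-minimax posterior concentration for Bayesian trees. Ročková and Saha (2019), henceforth RS19, treated the branching process prior after making its split probabilities decay geometrically. That modification underlies later work such as Jeong and Ročková (2023) and Ji and Peng (2026). These results bound the estimation error and the order of the number of leaves. Structural results are available chiefly when splits are fixed at dyadic midpoints (Castillo and Ročková, 2021; Kim and Ročková, 2023) or when the predictors are discrete (Tan et al., 2024). We know of no limit theorem for the upper splits when their locations are free.

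RS19 use the $k$-$d$ tree, which always splits at the median, as a device for bounding prior mass. We show that, with one predictor, the posterior actually converges to a $k$-$d$ tree. The data spread the cuts according to $|f_0'|^{2/3}$, the classical optimal knot density (see Agarwal and Studden, 1980). The depth penalty then arranges them into a balanced tree.

The second effect is delicate. For a tree with $K$ leaves, the log-likelihood varies on the scale $K\log n$, whereas the original prior rewards balance only on the scale $K/\log n$. Nor is it enough to minimize depth, because trees of minimal total depth can have root proportions anywhere between $1/3$ and $2/3$. We separate the two scales with a correlation inequality and a Peierls-type repair argument.

Section 2 sets up the model. Sections 3 and 4 study the prior given the partition, and Section 5 studies the likelihood. Section 6 states the main result, Section 7 discusses it, and Section 8 completes its proof.

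## 2 The Anatomy of a Tree

We observe
$$Y_i=f_0(i/n)+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le n.$$
Throughout, $(0,1]$ is a finite union of intervals $(a,b]$ on each of which $f_0$ has a Lipschitz derivative. Jumps, critical points and flat stretches are allowed. We assume $J=\int_0^1|f_0'|^{2/3}>0$ and put
$$F(t)=\frac1J\int_0^t|f_0'(x)|^{2/3}\,dx .$$

### 2.1 Prior on Trees

A node $v$ is an interval of $n_v$ design points, and its depth is $|v|$. A node with one point is a leaf. Any other node splits with probability $p_{|v|}$, at one of its $n_v-1$ available values chosen uniformly. With $0<\alpha<1$, we consider
$$\text{(P)}\quad p_d=\alpha(1+d)^{-\gamma},\ \ \gamma>0,\qquad\qquad\text{(G)}\quad p_d=\alpha^d .$$
The polynomial choice (P) is that of Chipman et al. (1998), and the geometric choice (G) is that of RS19. We write $\pi$ for the prior. A tree $\mathcal T$ is determined by its *partition* into $K$ cells and its *shape*, which is an ordered binary tree with $K$ leaves.

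### 2.2 Prior on Step Heights

The heights are independent with standard normal density $\phi$. Write $f_i=f_0(i/n)$ and
$$\Lambda(I)=\int\exp\Big\{\sum_{i\in I}\big[(\beta-f_i)\varepsilon_i-\tfrac12(\beta-f_i)^2\big]\Big\}\phi(\beta)\,d\beta .$$
For a tree or a family of cells, $\Lambda$ denotes the product over its cells. The posterior is $\Pi(\mathcal T\mid Y)\propto\pi(\mathcal T)\Lambda(\mathcal T)$. Given the partition, the shape therefore has the same law under the prior and the posterior.

Set $(\theta,\kappa)=(0,1/\log n)$ under (P) and $(\theta,\kappa)=(\log_2(1/\alpha),1)$ under (G). Define
$$\ell=\log n,\qquad \lambda=\frac{(1+\theta)\ell}3,\qquad N=J\Big(\frac n{12\lambda}\Big)^{1/3},\qquad L=\lfloor\log_2N\rfloor,$$
$$h=n^{2/3}\ell^5,\qquad\eta=\ell^{-1/20},\qquad\Delta=\kappa N\ell^{-1/50}.$$
Here $\lambda$ will be the price of a leaf, $N$ the number of leaves, $\kappa$ the order of the penalty per level, and $\Delta$ the error we can afford in log-probabilities. The positive constants $c,C$ depend only on $f_0,\alpha,\gamma$, and $n$ is always large.

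## 3 The Galton–Watson Prior Given the Partition

If $K>k$, the internal nodes contain one of at most $4^k$ rooted subtrees with $k$ nodes. The $i$th node of such a subtree, in breadth-first order, has depth at least $\lfloor\log_2i\rfloor$. Hence, in the spirit of Lemma 5.1 of RS19,
$$\pi(K>k)\le4^k\prod_{i\le k}p_{\lfloor\log_2i\rfloor}.\tag{1}$$
In particular, $K$ has all exponential moments. We also need a height bound that survives conditioning on the data.

**Lemma 3.1.** There is an integer $H\asymp\ell$, with $H\ge L$, such that $\pi(\text{height}>H\mid\text{partition})\le1/n$ for every partition.

*Proof.* Fix a cell, and let $q_D$ be the conditional probability that its depth is $D$. By a union bound over cells, it suffices to show that $q_D\le q_{D-1}/2$ when $\delta=48\ell/D$ is below a small constant.

Put $s_d=1/d$ under (P) and $s_d=1$ under (G). Let $\omega_v$ be the sum of $s_{|y|}$ over all nodes $y$ of the subtree at $v$. Divide the lower half of the path to our cell into $\lfloor D/6\rfloor$ stretches of three edges. Both $n_v$ and $\omega_v$ decrease along the path, and $n_v\omega_v\in[1/n,2n^2]$. So at least $D/13$ stretches, with top node $a$ and bottom node $b$, satisfy
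$$n_b\ge(1-\delta)n_a,\qquad\omega_b\ge(1-\delta)\omega_a .$$
The second inequality forces $b$ to be internal.

Three subtrees hang off such a stretch, and two of them are adjacent and on the same side. Join these two under a new node and rebuild the stretch with two edges. The partition is unchanged, the subtree at $b$ rises one level, and the side subtrees move by at most two levels.

The new node has at most $\delta n_a$ points, so $\prod(n_v-1)^{-1}$ grows by a factor of at least $1/(8\delta)$. Now consider the logarithms of the factors $p_d$ and $1-p_d$. In the subtree at $b$, each internal node $y$ gains at least $cs_{|y|}$ and each leaf loses $o(s_{|y|})$, for a net gain of at least $c\omega_b$. All other nodes together lose at most $C(\omega_a-\omega_b)$, which is smaller.

Each resulting tree comes from at most $CD$ pairs of a tree and a stretch. Thus $q_D(D/13)/(8\delta)\le CDq_{D-1}$, as required. ∎

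For a shape with at least two leaves, the product of $p_{|v|}$ over internal nodes and $1-p_{|v|}$ over leaves equals $\prod_{v\text{ internal}}w^\circ_{|v|}$, where
$$w_0^\circ=p_0(1-p_1)^2,\qquad w_d^\circ=\frac{p_d(1-p_{d+1})^2}{1-p_d}\quad(d\ge1).$$
As $d\to\infty$, $\log(w_d^\circ/w_{d+1}^\circ)$ is asymptotic to $\gamma/d$ under (P) and to $\log(1/\alpha)$ under (G).

Let $w_d=w_d^\circ$ for $L/2\le d\le H$. Extend this sequence geometrically in both directions with ratio $e^{-C\kappa}$, taking $C$ so large that $w_d\le w_d^\circ$ for $d>H$. Then $w_L=n^{-\theta/3}\ell^{O(1)}$ and
$$c\kappa\le\log(w_d/w_{d+1})\le C\kappa\qquad\text{for all }d\ge0.\tag{2}$$
A tree has $O(\sqrt N)$ nodes of depth below $L/2$. Changing their weights from $w^\circ$ to $w$ alters the product by a factor between $e^{-\Delta}$ and $e^{\Delta}$.

## 4 Bayesian Tree Balancing

Let $\mathbf m=(m_1,\dots,m_k)$ be positive cell sizes. For a shape $\tau$ with $k$ leaves, $k_v$ is the number of leaves below $v$ and $n_v$ is their total size. With products taken over internal nodes, put
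$$w(\tau)=\prod_vw_{|v|},\qquad Z(\mathbf m)=\sum_\tau\prod_v\frac1{n_v},\qquad W(\mathbf m)=\sum_\tau w(\tau)\prod_v\frac1{n_v}.$$
Let $P_{\mathbf m}$ and $Q_{\mathbf m}$ be the laws on shapes normalized by $Z$ and $W$, respectively. Then $W(\mathbf m)=Z(\mathbf m)\,E_{\mathbf m}w$, where $E_{\mathbf m}$ is expectation under $P_{\mathbf m}$. Under $P_{\mathbf m}$, the two subtrees of the root are conditionally independent given its cut, with laws of the same form.

We write $\mathbf 1=\mathbf 1_k$ for $k$ cells of size one. This section uses no property of the weights other than (2).

**Definition 4.1.** The sequence $\mathbf m$ is *regular* if $k\le2N$, all $m_j\in[n^{2/3},h]$, and it can be divided into at most $\ell^8$ *groups* of consecutive terms, in each of which $\max m_j/\min m_j\le1+3\eta$.

### 4.1 Trees as Markov Chains

We represent $P_{\mathbf m}$ as the Cartesian tree (Vuillemin, 1980) of a Markov chain. This lets us use the FKG inequality (Fortuin et al., 1971; see Karlin and Rinott, 1980, for densities). It states that if a density on a product of intervals satisfies $g(x\vee y)g(x\wedge y)\ge g(x)g(y)$, then bounded decreasing functions are nonnegatively correlated.

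The root separates cells $i$ and $i+1$ with probability $\rho_i(\mathbf m)/\sum_jm_j$, where
$$\rho_i(\mathbf m)=\frac{Z(m_1,\dots,m_i)\,Z(m_{i+1},\dots,m_k)}{Z(\mathbf m)}.$$

**Lemma 4.1.** We have $1/3\le\rho_i(\mathbf 1)\le2$ and
$$\min_jm_j\le\rho_i(\mathbf m)/\rho_i(\mathbf 1)\le\max_jm_j .$$
Hence the root probabilities under $P_{\mathbf m}$ and $P_{\mathbf 1}$ agree within a factor $\max m_j/\min m_j$, whatever the value of $k$.

*Proof.* With $t_0=t_k=0$,
$$Z(\mathbf m)=\int_{(0,\infty)^{k-1}}\exp\Big\{-\sum_{j=1}^km_j\max(t_{j-1},t_j)\Big\}\,dt.\tag{3}$$
To see this, split the integral according to the index $i$ of the smallest coordinate, and subtract that coordinate from the others. The $i$th part equals the product of the integrals for the two sides, divided by $\sum m_j$. This is the recursion for $Z$.

Normalize the integrand to a density. Then $\rho_i$ is the marginal density of $t_i$ at zero, so
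$$\rho_i(\mathbf m)=E\Big[\Big(\int_0^\infty e^{-m_i(s-t_{i-1})_+-m_{i+1}(s-t_{i+1})_+}\,ds\Big)^{-1}\Big].\tag{4}$$
The quantity in brackets is at most $m_i+m_{i+1}$. It decreases in $t$ and increases in $\mathbf m$. The density satisfies the FKG condition because $\max$ is submodular, and increasing $\mathbf m$ reweights it by a decreasing function. Therefore $\rho_i$ increases in every $m_j$. Since $\rho_i$ is homogeneous of degree one, the comparison follows.

It remains to bound $\rho_i(\mathbf 1)$ from below. For $i\ge2$, the density of $(t_{i-1},t_i)$ is $e^{-\max(t_{i-1},t_i)}$ times a decreasing function. The maximum therefore has density $re^{-r}$ times a decreasing function, and $Et_{i-1}\le2$. This bound is trivial for $i=1$. The integral in (4) is at most $1+t_{i-1}$, so Jensen's inequality gives $\rho_i(\mathbf 1)\ge1/3$. ∎

**Remark 4.1.** If $\gamma=0$, the shape given the partition has law proportional to $\prod(n_v-1)^{-1}$. The argument for (3) and (4) applies with exponent $-\sum(m_j-1)\max(t_{j-1},t_j)-\sum t_i$. It shows that, for any data, the root makes the $i$th cut with conditional posterior probability at most $(m_i+m_{i+1})/n$.

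### 4.2 Excess Depth

Suppose $\mathbf m$ consists of at most $\ell^2$ cells from one group. By Lemma 4.1, each split has probability at least $c$ of leaving at most three quarters of the leaves on either side. The node $v$ that makes any given cut therefore satisfies
$$E_{\mathbf m}(1+|v|)^2\le C\log^2\ell .\tag{5}$$

For a shape with $k$ leaves, put $L_k=\lceil\log_2k\rceil$ and $X(\tau)=\sum_{v\text{ internal}}(|v|-L_k)_+$.

**Lemma 4.2.** Let $k\le2N$.

(a) For regular $\mathbf m$, $\;Q_{\mathbf m}(X\ge x)\le\exp(C\kappa k\log\ell+\ell^C-c\kappa x)$. For $\mathbf m=\mathbf 1_k$ the same holds without the term $\ell^C$.

(b) $W(\mathbf 1_{k+1})\ge\ell^{-C}w_L\,W(\mathbf 1_k)$.

*Proof.* (a) Since $\sum_v(L_k-|v|)_+\le4k$, (2) gives
$$w(\tau)\le w_{L_k}^{k-1}e^{C\kappa k-c\kappa X(\tau)}.$$
To bound $E_{\mathbf m}w$ from below, force each node with more than $\ell^2$ leaves to split them as evenly as possible. There are $O(k/\ell^2)$ such splits, each of probability at least $1/n$. The remaining subtrees start at depth at most $L_k$. Those inside one group are handled by Jensen's inequality and (5). There are at most $\ell^8$ others, and in each the relative depths sum to at most $\ell^4$. Hence
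$$E_{\mathbf m}w\ge w_{L_k}^{k-1}e^{-C\kappa k\log\ell-\ell^C},$$
with no term $\ell^C$ for equal cells. Divide the two bounds.

(b) By (a), $X\le Ck\kappa^{-1}\log\ell$ with $Q_{\mathbf 1}$-probability at least $1/2$. In that case at least half of the leaves have depth $d\le L+C\kappa^{-1}\log\ell$. Splitting such a leaf multiplies the weight of the shape by at least $w_d/(d+2)\ge\ell^{-C}w_L$. Each new shape arises in at most $k$ ways. ∎

### 4.3 Equal Cells

The law $Q_{\mathbf 1}$ resembles a random binary search tree penalized for its path length. That model underlies the left tail of Quicksort (Knessl and Szpankowski, 1999; Janson, 2015), where forcing even splits, as above, is a standard device. We need to know that *uneven* splits are exponentially unlikely, even when $\kappa\to0$.

For $0<\zeta<1/4$, call a shape *$(D,\zeta)$-balanced* if every node of depth at most $D$ is internal and gives each child a fraction of its leaves within $\zeta$ of $1/2$.

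**Lemma 4.3.** For fixed $D,\zeta$ there is $c'>0$ such that, for $N/2\le k\le2N$,
$$Q_{\mathbf 1_k}\big(\text{not }(D,\zeta)\text{-balanced}\big)\le\exp(-c'\kappa N/\log^2\ell).$$

*Proof.* Given its size, a subtree has a law of the same form with shifted weights, and these still satisfy (2). It is therefore enough to treat the root for $k\asymp N$, $k\le 2N$.

*Step 1: generating functions.* For real $t$, define
$$g_d(j)=w_de^{tj}\sum_{\tau\text{ with }j\text{ leaves}}\ \prod_v\frac{w_{d+|v|}}{k_v},\qquad\psi_d(t)=\log\sum_{j\ge1}g_d(j).$$
The series converges by the counting argument for (1). Let $K_d$ have law proportional to $g_d$. Put $M_d=EK_d=\psi_d'$ and $\chi_d=\operatorname{Var}(K_d)/M_d^2$.

Decomposing at the root gives $jg_d(j)=(w_d/w_{d+1})^2(g_{d+1}*g_{d+1})(j)$ for $j\ge2$. Summing over $j$,
$$M_de^{\psi_d}=w_de^t+(w_d/w_{d+1})^2e^{2\psi_{d+1}}.\tag{6}$$
Taking logarithmic derivatives yields
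$$M_d(1+\chi_d)\le2M_{d+1}.\tag{7}$$
By (2), $\psi_d(t-C\kappa)\le\psi_{d+1}(t)\le\psi_d(t-c\kappa)$. Convexity and (7) then give $\psi_d-\psi_{d+1}\asymp\kappa M_d$.

Let $\Psi=\log^2\ell$, and suppose $\psi_d\ge\Psi$. The first term on the right of (6) is at most $Ce^{\psi_{d+1}}$. It follows that $\psi_{d+1}\ge0$ and
$$\psi_d=2\psi_{d+1}-\log M_d+O(1).\tag{8}$$
From $\psi_{d+1}\ge 0$ we get $\kappa M_d\le C\psi_d$, so $\log M_d=O(\sqrt{\psi_d})$. Consequently
$$2\psi_{d+1}=\psi_d+O(\sqrt{\psi_d})\quad\text{and}\quad\kappa M_d\asymp\psi_d\qquad\text{whenever }\psi_d\ge\Psi.\tag{9}$$

*Step 2: the choice of $t$.* Let $d_1=\lfloor\frac12\log_2k\rfloor$. Since $M_{d_1}$ increases continuously from $1$ to $\infty$, we can fix $t$ with $2^{d_1}M_{d_1}(t)=k-k^{4/5}$. At the point where $\psi_{d_1}=2\Psi$, (9) gives $M_{d_1}=O(\Psi/\kappa)=o(\sqrt k)$. Hence $\psi_{d_1}(t)>2\Psi$.

Let $d_2$ be the last level with $\psi_d(t)\ge2\Psi$. The relative errors in (9) are summable over $d\le d_2$. Also, (9) says that $(\log\psi_d)'\asymp1/\kappa$. Therefore
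$$2^dM_d(t+s)\asymp k\quad\text{and}\quad\psi_d(t+s)\ge\Psi\qquad(d\le d_2,\ |s|\le c\kappa).\tag{10}$$
Moreover $M_{d_2}(t)\asymp\Psi/\kappa$, so $d_1<d_2$. Multiplying (7) over $d<d_2$ gives
$$\sum_{d<d_2}\chi_d(t)\le C.\tag{11}$$

*Step 3: the weight of uneven splits.* Fix a large constant $b$ and then a much larger integer $q$. By (11), some $d\in[d_2-q,d_2)$ has $\chi_d\le C/q$. Put $s=b/M_d=o(\kappa)$ and $\xi=K_d/M_d-1$. By (10), $Ee^{2b|\xi|}\le e^{Cb}$. The Cauchy–Schwarz inequality gives
$$Ee^{\pm b\xi}\le1+b\sqrt{\chi_d}\,e^{Cb}\le2$$
once $q$ is large enough in terms of $b$.

Write $\delta_j=\psi_j(t+s)+\psi_j(t-s)-2\psi_j(t)$. We have just shown that $\delta_d\le2\log2$. By (8) and (10), $\delta_j\le2\delta_{j+1}+C$ for $j<d$. Thus $\delta_1\le C2^d\le Cks/b$, with $C$ independent of $b$ and $q$. Choosing $b\ge C/\zeta$, we obtain
$$\sum_{i\ge(1/2+\zeta)k}g_1(i)g_1(k-i)\le e^{2\psi_1(t)+\delta_1-2\zeta ks}\le e^{2\psi_1(t)-\zeta ks}.\tag{12}$$
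Note that $s\ge c\,2^{-q}\kappa/\Psi$.

*Step 4: the total weight.* A sum of $2^{d_1}$ independent copies of $K_{d_1}$ has mean $k-k^{4/5}$ and, by (11), variance $O(k^{3/2})$. It therefore takes some value $k'\in[k-2k^{4/5},k]$ with probability at least $1/k$. Iterating the root decomposition and using (8),
$$g_0(k')\ge k^{-2^{d_1}-1}e^{2^{d_1}\psi_{d_1}}\ge e^{2\psi_1-C\sqrt k\,\ell}.$$
Since $1\le e^{\psi_0}\le\sum_j4^{j-1}(w_0e^t)^j$, we have $w_0e^t\ge1/5$. Lemma 4.2(b) and (2) now give $g_0(j+1)\ge n^{-C}g_0(j)$ for $j<k$. Hence $g_0(k)\ge\exp(2\psi_1-Ck^{4/5}\ell)$. Dividing (12) by this bound and using left–right symmetry proves the lemma. ∎

### 4.4 Nearly Equal Cells

Comparing a regular sequence with $\mathbf 1$ node by node would cost $\eta N$, which is too much under (P). We therefore compare only the large nodes in this way and average over the small ones.

**Lemma 4.4.** (a) Lemma 4.3 holds, with a smaller $c'$, for $Q_{\mathbf m}$ whenever $\mathbf m$ is regular and $k\ge N/2$.

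(b) If $\mathbf m$ is obtained by deleting $q$ terms of a regular sequence $\mathbf m'$, then, with the convention $W(\emptyset)=1$,
$$W(\mathbf m')\ge e^{-C\Delta}(\ell^{-C}w_L/h)^q\,W(\mathbf m).$$

*Proof.* Let $\mathbf m$ be regular and put $k_0=\sqrt\eta/\kappa$. Call an internal node *heavy* if $k_v>k_0$, and *mixed* if it meets more than one group. The heavy and mixed nodes form a set closed under taking ancestors. We call this set, together with its cuts, the *crown*.

Suppose $X\le N\log^2\ell$. Then the height is $O(\sqrt N\log\ell)$, so there are at most $\ell^C\sqrt N$ mixed nodes. There are also at most $C(N/k_0)\log^2\ell$ heavy nodes. This is trivial if $k_0\le4$. Otherwise, a level $d<L_k$ contains at most $\min(2^d,k/k_0)$ heavy nodes, and the deeper ones are counted using
$$X=\sum_{v\text{ internal},\ |v|\ge L_k}(k_v-2).$$
By Lemma 4.2(a), crowns violating either count have probability at most $e^{-\kappa N}$ under both $Q_{\mathbf m}$ and $Q_{\mathbf 1}$.

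Fix a crown obeying both counts. By Lemma 4.1, its log-probabilities under $P_{\mathbf m}$ and $P_{\mathbf 1}$ differ by at most
$$C\eta(N/k_0)\log^2\ell+\ell^C\sqrt N=o(\Delta).$$

Next take a subtree hanging from the crown at depth $d$, with $j\ge2$ leaves. It lies in one group, and $j\le k_0$. Its weight is $w_d^{j-1}e^{-\Theta}$, where $\Theta=\sum_v\log(w_d/w_{d+|v|})$ and depths are measured within the subtree. Each summand lies in $[0,C\kappa|v|]$. Under either law, (5) gives
$$|\log Ee^{-\Theta}+E\Theta|\le E\Theta^2\le C\kappa^2j^2\log^2\ell .$$
A path of $i$ splits has probabilities under the two laws that agree within a factor $(1+3\eta)^i$. So they differ by at most $3\eta i$ times their sum. Summing over the paths to each cut and using (5), we find that the two values of $E\Theta$ differ by at most $C\kappa\eta j\log^2\ell$.

Over all the subtrees, these errors total at most $C\kappa N\sqrt\eta\log^2\ell=o(\Delta)$. Thus $E_{\mathbf m}[w;\text{crown}]$ and $E_{\mathbf 1}[w;\text{crown}]$ agree within a factor $e^\Delta$. Summing over crowns,
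$$\frac{W(\mathbf m)}{Z(\mathbf m)}=\frac{W(\mathbf 1_k)}{Z(\mathbf 1_k)}\,e^{O(\Delta)}.\tag{13}$$
For any event $\mathcal E$ determined by the crown, we also get $Q_{\mathbf m}(\mathcal E)\le e^{-\kappa N}+e^{C\Delta}Q_{\mathbf 1}(\mathcal E)$. Imbalance is such an event when $k\ge N/2$, and $\Delta=o(\kappa N/\log^2\ell)$. This proves (a).

By Lemma 4.1, inserting one cell into a nonempty subsequence of $\mathbf m'$ multiplies $Z$ by $\ell^{O(1)}/h$. Likewise $Z(\mathbf 1_{k+1})\asymp Z(\mathbf 1_k)$. Part (b) now follows from (13) and Lemma 4.2(b). ∎

## 5 The Price of a Leaf

We now turn to the data. Divide the design into $O(\ell^7)$ *segments* of length $\asymp n\ell^{-7}$, each inside one smooth piece of $f_0$. For a segment $A$, put
$$\sigma_A=\max\big(\ell^{-6},\sup\nolimits_A|f_0'|\big),\qquad h_A=(12\lambda n^2/\sigma_A^2)^{1/3}\le h,$$
where the supremum is over the corresponding real interval. Call $A$ *flat* if $\sigma_A=\ell^{-6}$. On any other segment, $|f_0'|\ge\sigma_A(1-C/\ell)$.

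Give each point of $A$ the mass $1/h_A$, and let $u(I)$ be the mass of $I$. Uniformly in $t$,
$$u(\{i\le tn\})=N\,(F(t)+o(1)).\tag{14}$$
The flat segments have total mass $O(N\ell^{-4})$.

An interval is *short* if $u(I)\le1/(8+8\theta)$, and *long* otherwise. It is *good* if it lies in one segment and $|u(I)-1|\le\eta$, and *bad* otherwise. The sizes of any disjoint family of good intervals form a regular sequence. Define
$$\Gamma(I)=\log\Lambda(I)-\tfrac13\theta\ell+\tfrac32\lambda u(I).$$

**Lemma 5.1.** With probability tending to one, there are numbers $r(I)\ge0$, summing to at most $\Delta$ over any disjoint family of long intervals, such that with $u=u(I)$,
$$\Gamma(I)\le-c\ell^{0.9}(1+u)+r(I)\qquad\text{for long bad }I,$$
$$-C\ell(u-1)^2-\ell^{0.6}-r(I)\le\Gamma(I)\le\ell^{0.6}+r(I)\qquad\text{for good }I.$$

*Proof.* Let $I$ have $m$ points. Let $\bar f$ be the mean of the $f_i$ on $I$, and put $e_I=(\bar f-f_i)_{i\in I}$ and $z_I=m^{-1/2}\sum_I\varepsilon_i$. Then
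$$\Lambda(I)=e^{\langle\varepsilon,e_I\rangle-\|e_I\|^2/2}\int e^{y\sqrt m\,z_I-my^2/2}\phi(\bar f+y)\,dy.\tag{15}$$
The integral is at most $m^{-1/2}e^{z_I^2/2}$. Restricting it to $|y|\le m^{-1/2}$ and using symmetry shows that it is at least $cm^{-1/2}$.

Divide each segment into blocks $B$ of mass between $1$ and $3$. Let $V_B$ be the maximum of $|B|^{-1/2}|\sum_{I'}\varepsilon_i|$ over intervals $I'\subset B$. The Gaussian maximal inequality gives $P(V_B>x)\le2e^{-x^2/8}$. Hence the variables $R_B=V_B^2\,1\{V_B>\log\ell\}$ sum to at most $N\ell^{-4}$ with probability tending to one.

A long interval $I$ inside a segment $A$ meets $O(u)$ blocks. On $I$, the supremum and the total variation of $e_I$ are at most $\sigma_Am/n$. The Cauchy–Schwarz inequality and summation by parts give
$$z_I^2\le C\sum V_B^2,\qquad|\langle\varepsilon,e_I\rangle|\le C\sqrt\ell\,u\sum V_B\le C\sqrt\ell\,\Big(u^3+\sum V_B^2\Big),$$
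where the sums run over the blocks that $I$ meets. Also $\|e_I\|^2\le\lambda u^3$, with equality up to a factor $1+O(1/\ell)$ if $A$ is not flat. In the latter case,
$$\Gamma(I)=-\tfrac\lambda2(u-1)^2(u+2)+O\Big(\sqrt\ell\,\Big[u^3\log^2\ell+\sum R_B\Big]\Big).$$
In flat segments the lower bound still holds. Since $(u-1)^2(u+2)\ge c\eta^2(1+u^3)$ when $|u-1|>\eta$, the corresponding claims follow with $r(I)=C\sqrt\ell\sum R_B$. Each block meets only $O(1)$ disjoint long intervals, so these errors sum to $o(\Delta)$.

It remains to prove the upper bounds when $I$ lies in a flat segment or meets several segments. With probability tending to one, every interval satisfies $|z_I|\le\sqrt{6\ell}$ and $|\langle\varepsilon,e_I\rangle|\le\sqrt{6\ell}\,\|e_I\|$. Then $\log\Lambda(I)\le9\ell-\|e_I\|^2/4$. Moreover $\|e_I\|^2\ge\sum_A\|e_{I\cap A}\|^2$, and for non-flat $A$,
$$\tfrac14\|e_{I\cap A}\|^2\ge\tfrac\lambda8u(I\cap A)^3-1\ge2\lambda u(I\cap A)-C\ell .$$
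Therefore
$$\Gamma(I)\le-\tfrac\lambda2(1+u)+C\ell\,\big[\#\{A:A\cap I\ne\emptyset\}+u(I\cap\text{flat segments})\big].$$
Add the last term to $r(I)$. Over disjoint intervals of this kind it sums to $O(N\ell^{-3})=o(\Delta)$. ∎

Short nodes are best treated together with everything below them. For a short interval $I$, let
$$\Lambda^*(I)=\sum_{d=1}^H\sum_{\mathcal S}\pi_d(\mathcal S)\,2^{K(\mathcal S)}\Lambda(\mathcal S),$$
where $\pi_d$ is the prior on the subtree $\mathcal S$ of a node $I$ at depth $d$. A *run* is a nonempty sequence of adjacent short intervals $I_1,\dots,I_j$. Its *score* is
$$h^{-1}\prod_{i=1}^j\frac{n^{1/8}\Lambda^*(I_i)}h .$$

**Lemma 5.2.** With probability tending to one, the scores of all runs sum to at most $\Delta$.

*Proof.* We may restrict to the event that all $|z_I|\le\sqrt{6\ell}$. The variables $\Lambda(I)$ have mean one and are independent for disjoint cells. The two factors in (15) are also independent, so
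$$E[\Lambda(I);|z_I|\le\sqrt{6\ell}]\le2\sqrt\ell\,|I|^{-1/2}.$$
We use this bound for the leftmost leaf of $\mathcal S$, whose size we call $m_1$.

Let $m=|I|$. Each split on the leftmost path multiplies the expected inverse square root of the node size by at most $3$. Hence
$$E_{\pi_d}m_1^{-1/2}\le m^{-1/2}\sum_{j\ge0}3^jp_0\cdots p_{j-1}\le Cm^{-1/2}.$$
The bound (1) also holds for $\pi_d$, so the Cauchy–Schwarz inequality gives $E_{\pi_d}[2^Km_1^{-1/4}]\le Cm^{-1/4}$. The truncated mean of $\Lambda^*(I)$ is thus at most $\ell^Cm^{-1/4}$.

Summing over starting points and over lengths $m\le h$, the truncated mean of the total score is at most
$$\frac nh\sum_{j\ge1}\big(\ell^Cn^{1/8}h^{-1/4}\big)^j\le\ell^Cn^{1/3-1/24}=o(\Delta).$$
Markov's inequality finishes the proof. ∎

## 6 The Posterior Limit of Bayesian CART

We can now state the main result. Let $c_{d,j}\in(0,1)$ be the split value of the $j$th node from the left at depth $d$.

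**Theorem 6.1.** Let $f_0$ be as in Section 2, and use prior (P) or (G). Fix $D\ge0$ and $\zeta>0$. The posterior probability that all of the following hold tends to one, in probability under $f_0$.

(a) The number of leaves satisfies $|K/N-1|\le\zeta$, where
$$N=\Big(\frac{n}{4(1+\theta)\log n}\Big)^{1/3}\int_0^1|f_0'|^{2/3},$$
with $\theta=0$ under (P) and $\theta=\log_2(1/\alpha)$ under (G).

(b) The empirical distribution function of the split values is uniformly within $\zeta$ of $F$.

(c) Every node of depth at most $D$ is split, and
$$\Big|F(c_{d,j})-\frac{2j-1}{2^{d+1}}\Big|\le\zeta\qquad(0\le d\le D,\ 1\le j\le2^d).$$

*Proof.* See Section 8.

When $F$ is strictly increasing, (c) says that every split at a fixed depth converges to a dyadic quantile of $F$. The limit does not depend on $\alpha$ or $\gamma$.

Part (a) sharpens, in this setting, the bound $K=O(n^{1/3})$ of Corollary 7.1 in RS19, and it covers the original prior too. It also measures the effect of their modification, which divides the number of leaves by $(\log_2(2/\alpha))^{1/3}$.

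**Corollary 6.1.** Adding a step function to $f_0$ leaves all the limits in Theorem 6.1 unchanged.

*Proof.* Both $J$ and $F$ depend only on the derivative between the jumps. ∎

For example, let $f_0(x)=x+100\cdot1\{x>0.9\}$. The best single split is at $0.9$. Bayesian CART splits first at $1/2$, then at $1/4$ and $3/4$, and so on. The jump is not among the limiting splits of any fixed level.

The condition $\gamma>0$ cannot be dropped. If $F$ is strictly increasing, (b) forces all cells to shrink. For $\gamma=0$, Remark 4.1 then prevents the root from concentrating at any point, so (b) and (c) cannot both hold.

## 7 Discussion

The first split of Bayesian CART estimates a definite quantity: the point that divides the leaves needed to approximate $f_0$ into two equal shares. A root with little posterior uncertainty is therefore not evidence of a change point.

Since the method depends on the predictor only through ranks, the theorem also covers designs placed at the quantiles of a smooth positive density $g$. The limiting density is then proportional to $|f_0'|^{2/3}g^{1/3}$.

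Our result concerns one tree, one predictor and a known noise variance. It describes the posterior, which a slowly mixing sampler need not reach. With several predictors the partition restricts the possible shapes, and in a forest the cuts must be shared among the trees. We leave both cases open.

## 8 Proof of Theorem 6.1

We work on the events of Lemmas 5.1 and 5.2. By Lemma 3.1 we may restrict attention to trees of height at most $H$. The plan is to remove the irregular parts of a tree, refill them with good cells, and compare posterior weights.

**Retained cells and holes.** Prune $\mathcal T$ at its maximal short nodes, and call the leaves of the pruned tree *atoms*. An atom is either a short node or a long leaf of $\mathcal T$.

*Retain* a good atom if its distance, measured by $u$, from every bad atom and every segment endpoint exceeds $\ell^{0.2}$. Let $\mathcal R$ be the family of retained cells. Its complement consists of $\nu$ maximal intervals, called *holes*, of total mass $U$. The definition gives three facts.

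1. $U\le C\ell^{0.2}\big[\ell^8+\sum_{\text{bad atoms}}(1+u(I))\big]$.
2. A hole that touches no segment endpoint contains a bad atom, and it begins and ends with good atoms.
3. Every nonempty intersection of a hole with a segment has mass at least $\ell^{0.2}$.

Delete the atoms that are not retained, each with its current parent. This leaves a shape $\bar\tau$ on $\mathcal R$, whose internal nodes are the nodes of $\mathcal T$ with retained cells on both sides. Let $S\ge0$ be the total decrease in the depths of these nodes, and put
$$\Phi(\mathcal T)=2^{K-|\mathcal R|}e^{c\kappa S},$$
with $c$ as in (2). We write $W(\mathcal R)$ and $Q_{\mathcal R}$ for the quantities of Section 4 evaluated at the cell sizes of $\mathcal R$.

**The weight of the original trees.** Fix a family $\mathcal R$ that arises in this way, and a set $\mathcal E$ of shapes. Let $\Sigma$ be the sum of $\pi(\mathcal T)\Lambda(\mathcal T)\Phi(\mathcal T)$ over trees of height at most $H$ with this $\mathcal R$ and with $\bar\tau\in\mathcal E$. We claim that
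$$\Sigma\le e^{C\Delta}\,W(\mathcal R)\,Q_{\mathcal R}(\mathcal E)\,\Lambda(\mathcal R)\sum_{\text{fillings}}\ \prod_I\frac{\ell^Cn^{-\theta/3}\widetilde\Lambda(I)}h.\tag{16}$$
The sum runs over the divisions of the holes into atoms $I$ that produce $\mathcal R$. Here $\widetilde\Lambda=\Lambda$ for long atoms and $\widetilde\Lambda=\Lambda^*$ for short ones.

To prove (16), express the prior of the pruned tree through the weights $w_d$ of Section 3. This costs $e^\Delta$ and a constant for each short atom. The subtrees below short atoms are summed in $\Lambda^*$. The other factors are as follows.

- The surviving nodes contribute at most $2e^{-c\kappa S}$ times the weight of $\bar\tau$ in $W(\mathcal R)$. Indeed, deletion only decreases their sizes, and replacing each $n_v-1$ by $n_v$ costs $1+o(1)$ in total.
- There is one deleted internal node per deleted atom. (If $\mathcal R$ is empty there is one fewer, at a cost of $n^C$.) Each is long, so it contributes at most $\ell^Cw_L/h$ unless its depth is below $L-4\log_2\ell$. There are $O(N\ell^{-4})$ exceptions, each costing at most a further $n^C$.
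- Given $\bar\tau$ and the filling, the pruned shape is recovered by reinserting the atoms one at a time. Each is attached along the path to its left or right neighbour, so there are at most $2(H+1)$ choices.

This proves (16).

Now take the factor $e^{-3\lambda U/2}$ out of the product in (16). A long atom then contributes $\ell^Ce^{\Gamma(I)}/h$. A short atom has $\frac32\lambda u(I)\le\ell/16$, so it contributes at most $\ell^Cn^{-1/16}\cdot n^{1/8}\Lambda^*(I)/h$. By Lemma 5.1 and fact 1, the product of all the factors $\ell^Ce^{\Gamma(I)}$ and $\ell^Cn^{-1/16}$ is at most
$$\exp\Big\{-c\ell^{0.9}\sum_{\text{bad atoms}}(1+u(I))+C\ell^{0.6}U+\Delta\Big\}\le e^{-c\ell^{0.7}U+C\Delta}.$$

What remains is $1/h$ for each long atom and $h$ times the score for each maximal run of short atoms. The filling of a hole $O$ is determined by its maximal runs and its cuts between two long atoms. If the filling begins and ends with long atoms, the number of long atoms exceeds the combined number of these runs and cuts by one. The sum over such fillings is therefore at most
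$$h^{-1}(1+1/h)^{|O|}\prod_{\text{runs in }O}(1+\text{score}).$$
By fact 2, this applies to all but $\ell^8$ holes. For those, the same bound holds with an extra factor $h^2$. Since $|O|/h\le u(O)$, Lemma 5.2 gives
$$\Sigma\le W(\mathcal R)\,Q_{\mathcal R}(\mathcal E)\,\Lambda(\mathcal R)\,h^{-\nu}\exp\{-\tfrac32\lambda U-c\ell^{0.7}U+C\Delta\}.\tag{17}$$

**The weight of the repaired trees.** Let $\mathfrak P$ be the set of partitions whose cells are all good. Consider the intersection of a hole with a segment $A$. By fact 3 it has mass $y\ge\ell^{0.2}$. Divide it into $\lfloor y\rfloor$ cells, placing each interior cut anywhere within $h_A\ell^{-0.2}$ of its equally spaced position. The new cells have $|u-1|\le C\ell^{-0.2}$, so they are good.

This produces $q\le U$ new cells in at least $(h\ell^{-C})^{q-\nu-\ell^8}$ ways. By Lemma 4.4(b) and the lower bound in Lemma 5.1,
$$\sum_{\mathcal P\in\mathfrak P,\ \mathcal P\supset\mathcal R}W(\mathcal P)\Lambda(\mathcal P)\ge W(\mathcal R)\,\Lambda(\mathcal R)\,h^{-\nu}\exp\{-\tfrac32\lambda U-C\ell^{0.6}U-C\Delta\}.$$
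Combining this with (17),
$$e^U\,\Sigma\le e^{C\Delta-\ell^{0.6}U}\,Q_{\mathcal R}(\mathcal E)\sum_{\mathcal P\in\mathfrak P,\ \mathcal P\supset\mathcal R}W(\mathcal P)\Lambda(\mathcal P).\tag{18}$$

**Summing over $\mathcal R$.** For a fixed $\mathcal P\in\mathfrak P$ we have $U\ge|\mathcal P\setminus\mathcal R|/2$. Hence
$$\sum_{\mathcal R\subset\mathcal P}e^{-\ell^{0.6}U}\le\big(1+e^{-\ell^{0.6}/2}\big)^{2N}\le e^\Delta .$$
By Section 3, the normalizing constant of the posterior is at least $e^{-\Delta}\sum_{\mathcal P\in\mathfrak P}W(\mathcal P)\Lambda(\mathcal P)$. For any sets of shapes $\mathcal E_{\mathcal R}$, (18) therefore yields
$$E_\Pi\Big[2^{K-|\mathcal R|}e^{U+c\kappa S}\,;\ \bar\tau\in\mathcal E_{\mathcal R},\ \text{height}\le H\ \Big|\ Y\Big]\le e^{C\Delta}\max_{\mathcal R}Q_{\mathcal R}(\mathcal E_{\mathcal R}).\tag{19}$$

**Conclusion.** First let $\mathcal E_{\mathcal R}$ contain all shapes. Since $\Delta=o(\kappa N)$, Markov's inequality shows that $K-|\mathcal R|$, $U$ and $S$ are all $o(N)$ with posterior probability tending to one. Each retained cell has mass $1+O(\eta)$. By (14), uniformly in $t$,
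$$\#\{\text{retained cells to the left of }t\}=N\,(F(t)+o(1)).\tag{20}$$
This proves (a) and (b).

Next fix a small $\zeta'>0$. Let $\mathcal E_{\mathcal R}$ be the set of shapes that are not $(D,\zeta')$-balanced when $|\mathcal R|\ge N/2$, and let it be empty otherwise. By Lemma 4.4(a), the right side of (19) is at most
$$\exp(C\Delta-c'\kappa N/\log^2\ell)\to0 .$$
So $\bar\tau$ is balanced with posterior probability tending to one.

It remains to pass from $\bar\tau$ back to $\mathcal T$. A deleted internal node with $j$ retained cells below it forces $S\ge j-1$. Since $S=o(N)$, every node holding a fixed positive fraction of the retained cells survives. By induction from the root, $\mathcal T$ and $\bar\tau$ then have the same nodes down to depth $D$.

The fraction of retained cells to the left of $c_{d,j}$ is thus $(2j-1)2^{-d-1}+O_D(\zeta')$. Taking $\zeta'$ small and applying (20) proves (c). ∎
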